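\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\PP}{{\bf P}}
\DeclareMathOperator{\E}{{\bf E}}
\DeclareMathOperator{\Var}{{\bf Var}}
\DeclareMathOperator{\Cov}{{\bf Cov}}
\newcommand{\ind}{\mathbb I}
\newcommand{\Ent}{\mathcal E}
\newcommand{\JJ}{\mathcal J}

\begin{document}

\begin{center}
{\LARGE\bf Entropy of spacings and the non-normality\\[2mm]
of finite population $L$-statistics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study trimmed $L$-statistics of simple random samples drawn without replacement, with weights that are local averages of a bounded measurable function. We sum the errors of the normal approximation over all sample sizes $n<N$, dividing the $n$th error by $\min\{n,N-n\}$. For every population with a bounded first absolute moment and a non-degenerate central part, the largest such sum, over weight functions between a fixed tent function and $1$, equals an entropy of the population spacings, up to multiplicative and additive constants. We also show that the growth condition on $n$ in \v Ciginas's theorem on trimmed means is sharp for smoothness exponents $1/2<\delta<1$. For independent observations from a continuous distribution with finite variance, the corresponding series converges for all such weight functions and all trimming levels if and only if a local Szeg\H o condition holds.
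\end{abstract}

\noindent\textbf{MSC classes:} 62E20, 62G30, 42B30

\section{Introduction and results}\label{s:1}

For independent and identically distributed (i.i.d.) observations, limit theorems for $L$-statistics trade smoothness of the weights against smoothness of the quantile function; see Stigler \cite{S73,S74} and Mason and Shorack \cite{MS}. The error bounds of Bjerve \cite{Bj}, Helmers \cite{Hel} and Chen and Shao \cite{CS} need smoothness on at least one of the two sides. Kaji \cite{Ka} allows rough weights when the density is positive and piecewise continuous. The recent bounds of Jing \emph{et al.} \cite{JLWZ} concern statistics of a fixed Hoeffding order, which excludes even the trimmed mean. For finite populations, asymptotic normality was proved by Shao \cite{Sh} and \v Ciginas \cite{C}. Here we determine how much of the result of \cite{C} on trimmed means survives when the weights between the trimming points are merely bounded, and which feature of the population decides this.

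Let $X_1,\dots,X_n$ be a simple random sample drawn without replacement from a population $x_1\le\dots\le x_N$, and let $X_{1:n}\le\dots\le X_{n:n}$ be its order statistics. Fix $0<t_1<t_2<1$ and put $I=[t_1,t_2]$. For a bounded measurable function $J$ vanishing outside $I$, define
\[
L_n=\frac1n\sum_{j=1}^n c_jX_{j:n},\qquad c_j=n\int_{(j-1)/n}^{j/n}J(u)\,du .
\]
We use averages instead of the values $J(j/(n+1))$ because a measurable function can be changed freely at the rational points. Up to a constant factor, the indicator $J=\ind_I$ gives the trimmed mean, with fractional weights on the two boundary observations. Write
\[
n_*=\min\{n,N-n\},\qquad h_n^2=\frac1n-\frac1N,\qquad s_n^2=\frac{\Var L_n}{h_n^2},
\]
\[
D_n=D_n(J)=\sup_x\left|\PP\left\{L_n-\E L_n\le x\sqrt{\Var L_n}\right\}-\Phi(x)\right|,
\]
where $\Phi$ is the standard normal distribution function.

Both theorems of \cite{C} assume that $n_*\to\infty$, that $\E X_1^2$ is bounded, and that $n\Var L_n$ is bounded away from zero. The first gives $D_n\to0$ for H\"older weight functions of order greater than $1/2$, under a Lindeberg-type condition. The second gives $D_n\to0$ for the trimmed mean if, for some $1/2<\delta\le1$,
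\begin{equation}\label{smooth}
x_{k+1}-x_k\le C_0N^{-\delta}\quad\text{for all } 1\le k<N
\end{equation}
and
\begin{equation}\label{growth}
(1-n/N)^{-1}n^{1/2}N^{\delta-1}\to\infty .
\end{equation}
So, for the trimmed mean, the price of a rough population is a set of excluded sample sizes, namely those of order at most $N^{2-2\delta}$. To measure this price for other weights, consider the total error
\[
\Sigma(J)=\sum_{n=1}^{N-1}\frac{D_n(J)}{n_*}.
\]
With the weights $1/n_*$, all sample sizes together weigh about $2\log N$, and the excluded ones weigh about $2(1-\delta)\log N$. The sum $\Sigma(J)$ is a finite population version of the series $\sum D_n/n$, which Friedman, Katz and Koopmans \cite{FKK} and Heyde \cite{Hey} studied for the sample mean.

Put $d(u)=\min\{|u-t_1|,|u-t_2|\}$ and $t_0=\frac12\min\{t_1,1-t_2\}$. Let
\[
f(u)=N(x_{k+1}-x_k)\quad\text{if } |u-k/N|<1/(2N),\quad 1\le k<N,
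\]
and $f(u)=0$ otherwise. We define the \emph{entropy of the spacings} by
\[
\Ent=\int_I f(u)\log^+f(u)\,du+\int_0^1 f(u)\log^+\frac{t_0}{d(u)}\,du .
\]
The first term measures how unevenly the central part of the population is spaced. The second accounts for gaps close to the trimming points.

Let $J_0=d\,\ind_I$ be the tent function on $I$, and let $\JJ$ be the class of measurable functions $J$ with $J_0\le J\le\ind_I$. We use two assumptions on the population:
\begin{equation}\label{ass}
\text{(a)}\quad \E|X_1|\le M,\qquad\qquad \text{(b)}\quad \int_I J_0(u)f(u)\,du\ge1/M .
\end{equation}
Assumption (b) says that the central part of the population is not nearly constant. Together with $J\ge J_0$, it plays the role of the lower bound on the variance in \cite{C}. Throughout, $c$ and $C$ are positive constants depending only on $t_1$, $t_2$ and $M$.

Our main result is a lower bound that holds for each individual population.

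\begin{thm}\label{t:lower}
For every population satisfying \eqref{ass}, there is $J\in\JJ$ such that
\[
\Sigma(J)\ge c\,\Ent-C .
\]
Moreover, for every sequence of populations satisfying \eqref{ass} with $\Ent\to\infty$, there is a single $J\in\JJ$, the same for the whole sequence, such that $\limsup\Sigma(J)/\Ent>0$.
\end{thm}

\noindent No weight function does worse, except for the constants.

\begin{thm}\label{t:upper}
If \eqref{ass}{\rm(a)} holds and $|J|\le\ind_I$, then
\[
\sum_{n=1}^{N-1}\frac{\min\{1,s_n\}\,D_n(J)}{n_*}\le C(1+\Ent).
\]
If \eqref{ass}{\rm(b)} also holds and $J\in\JJ$, then $\Sigma(J)\le C(1+\Ent)$.
\end{thm}

\noindent Thus, under \eqref{ass}, the quantities $1+\sup_{J\in\JJ}\Sigma(J)$ and $1+\Ent$ are of the same order.

Along a sequence of populations with $N\to\infty$, call $L_n$ \emph{asymptotically normal for almost all sample sizes} if, for each $\varepsilon>0$, the sizes with $D_n>\varepsilon$ have total weight $o(\log N)$. Since $D_n\le1$, this is the same as $\Sigma(J)=o(\log N)$. Theorem \ref{t:upper} gives the sufficiency in the next statement. Theorem \ref{t:lower}, applied along a subsequence, gives the necessity.

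\begin{cor}
Let $N\to\infty$ and let \eqref{ass} hold. Then $L_n$ is asymptotically normal for almost all sample sizes, for every fixed $J\in\JJ$, if and only if $\Ent=o(\log N)$.
\end{cor}

Condition \eqref{smooth} reads $f\le C_0N^{1-\delta}$. With \eqref{ass}(a), it implies $\Ent=O(1+(1-\delta)\log N)$. Hence, for each fixed $\varepsilon>0$ and all $|J|\le\ind_I$, the sample sizes with $s_n>\varepsilon$ and $D_n>\varepsilon$ have total weight $O(1+(1-\delta)\log N)$, just as for the trimmed mean. The entropy is a finer measure than \eqref{smooth}. For example, insert one gap of length $1/\log N$ into the population $x_k=k/N$. Then $\Ent$ stays bounded, while \eqref{smooth} fails for every $\delta>0$.

The next example shows that, although the weight of the exceptional sample sizes is limited, their location is not.

\begin{thm}\label{t:example}
Let $1/2<\delta<1$, and let $m=m_N$ be integers with $1\le m\le N^\delta$. For all large $N$, there are a population in $[0,1]$ satisfying \eqref{smooth} with $C_0=1$, and an indicator $J=J_N$ of a union of $m$ subintervals of $I$, with the following property. Along every sequence of sample sizes such that
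\[
n_*\to\infty,\qquad mh_n\to0,\qquad \liminf mh_nN^{1-\delta}>0,
\]
we have $\liminf s_n>0$ and $\liminf D_n>0$. For $m=1$ we have $J=\ind_I$, and the conclusion also holds for the usual trimmed mean, the average of $X_{j:n}$ over $[t_1n]<j\le[t_2n]$.
\end{thm}

\noindent With $m=1$, this covers every sequence $n\to\infty$ with $n=O(N^{2-2\delta})$. All hypotheses of Theorem 2 of \cite{C} except \eqref{growth} then hold, so \eqref{growth} cannot be weakened. Next, given any sequence $n\to\infty$ with $n\le N/2$, take $m=\lceil n^{1/2}N^{\delta-1}\rceil$. Then normality fails at these prescribed sample sizes, for weight functions that depend on $N$.

Finally, in the i.i.d.\ case, the entropy becomes the logarithmic integral in Szeg\H o's condition from prediction theory.

\begin{thm}\label{t:iid}
Let $X_1,X_2,\dots$ be i.i.d.\ with finite variance and a continuous distribution function $F$. Let $F'$ be its almost everywhere derivative. The following are equivalent.
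\begin{enumerate}
\item[\rm(i)] $\sum_{n\ge1}D_n(J)/n<\infty$ for all $0<t_1<t_2<1$ and all $J\in\JJ$.
\item[\rm(ii)] $\log F'$ is locally integrable on the interval $\{x:0<F(x)<1\}$.
\end{enumerate}
\end{thm}

\noindent For the sample mean, convergence of this series is a condition on the tails: it is equivalent to $\E X_1^2\log(1+|X_1|)<\infty$, see \cite{Hey}. We know of no earlier criterion of this kind for $L$-statistics with rough weights.

The lower bound comes from the observation that the first order asymmetry of $L_n$, summed over the sample sizes, is an integral of the Hilbert transform of $J$. We then adapt M.~Riesz's proof that a non-negative function with an integrable conjugate belongs to $L\log L$, see \cite[Chapter VII]{Z}. The upper bound uses the $H^1$--BMO duality of Fefferman and Stein \cite{FS}. It is in the spirit of Dorronsoro's theorem \cite{D} that a Lipschitz function is nearly affine at most locations and scales.

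\section{Proofs}\label{s:2}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$. The Hilbert transform is $Hg(u)=\pi^{-1}\,\mathrm{p.v.}\int g(y)(u-y)^{-1}dy$. Recall that $\int g_1Hg_2=-\int g_2Hg_1$ for real $g_1,g_2\in L^2(\mathbb R)$. Let $B$ be a Brownian bridge, extended by zero outside $[0,1]$, so that $\|B_u-B_v\|\le|u-v|^{1/2}$. Let $\mathcal G$ be the closed linear span of the variables $B_u$.

Let $\mu$ be the measure with mass $x_{k+1}-x_k$ at $k/N$, $1\le k<N$. Then $f=\chi*\mu$, where $\chi$ is the uniform density on $(-1/(2N),1/(2N))$. The integral $\int u(1-u)\,d\mu$ is half of Gini's mean difference of the population, so it is at most $M$.

Fix $u_0\in(0,t_0/2)$ with $u_0^{t_0}\le1/8$. We may assume that $N\ge1/u_0$, since otherwise $\Sigma(J)$ and $\Ent$ are at most $C$. Let $\mu_0$ be the restriction of $\mu$ to $[u_0,1-u_0]$, and put $f_0=\chi*\mu_0$. Then $\|f_0\|_1\le C$, the support of $f_0$ lies in $[u_0/2,1-u_0/2]$, and $f_0=f$ on $[t_0,1-t_0]$. Only the latter interval contributes to $\Ent$.

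Put $\varepsilon_n=n_*^{-1/8}+(Nh_n)^{-1}$ and, except for the last $n$, put $\omega_n=\log(h_n/h_{n+1})$. Since $N^2h_n^2\ge n_*$ and $2\omega_n=\log(1+1/n)+\log(1+1/(N-n-1))$, we have
\begin{equation}\label{scales}
\begin{gathered}
h_1\ge c,\qquad \min_nh_n\le2/N,\qquad h_n\le n_*^{-1/2},\qquad c\le n_*\omega_n\le C,\\
N^{-1/2}\le\varepsilon_n\le2,\qquad \sum_n\varepsilon_n^{1/2}/n_*\le C .
\end{gathered}
\end{equation}
In particular, the sample sizes for which $\varepsilon_n$ exceeds a given positive constant have bounded total weight. This includes the sizes $n<2/t_0$, which we ignore in all estimates of single terms. It also follows from \eqref{scales} that, for $0<t\le1\le\lambda$,
\begin{equation}\label{count}
\sum_{n:\ t/\lambda\le h_n\le\lambda t}\frac1{n_*}\le C(1+\log\lambda),\qquad
\sum_n\frac{\min\{1,h_n/t\}}{n_*}\le C\Big(1+\log\frac1t\Big).
\end{equation}

Given $J$ and $h>0$, put $\Psi(u)=\int_{-\infty}^uJ$ and
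\[
\Lambda_u(z)=\frac{\Psi(u+hz)-\Psi(u)}h=\int_0^zJ(u+hy)\,dy,
\]
\[
T^\circ_h(J)=\int\Lambda_u(B_u)\,d\mu_0(u),\qquad T_h(J)=\int\Lambda_u(B_u)f_0(u)\,du .
\]
Both functionals are linear in $J$. The first lemma reduces $L_n$ to them.

\begin{lem}\label{l:gauss}
Assume \eqref{ass}{\rm(a)}. Let $|J|\le\ind_I$ and $n\ge2/t_0$. The sample and $B$ can be constructed on one probability space so that, for a variable of the form $Y_n=\mathrm{const}-L_n/h_n$,
\[
\|Y_n-T^\circ_{h_n}(J)\|+\|T^\circ_{h_n}(J)-T_{h_n}(J)\|\le C\varepsilon_n .
\]
\end{lem}

\noindent Note that $\Var Y_n=s_n^2$, and that $D_n$ is unchanged if $L_n$ is replaced by $Y_n$.

\begin{proof}
Let $K_k$ be the number of sampled units with labels at most $k$. For $u=k/N$, put $\hat F(u)=K_k/n$ and $\alpha_u=(\hat F(u)-u)/h_n$. From $X_{j:n}=x_N-\sum_k(x_{k+1}-x_k)\ind\{K_k\ge j\}$ we get $L_n=\Psi(1)x_N-\int\Psi(\hat F)\,d\mu$. So, with $h=h_n$, we can take
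\begin{equation}\label{repr}
Y_n=\int\Lambda_u(\alpha_u)\,d\mu(u).
\end{equation}

First, we remove the tails. If $u<u_0$, then $\Lambda_u(\alpha_u)=0$ unless $\hat F(u)>2t_0$. Since $\PP\{K_k\ge j\}\le\binom nju^j$, this event has probability at most $2^nu^{2t_0n}\le4^{-n}u^2$. Also $|\Lambda_u|\le1/h_n\le2n$. Hence $\|\Lambda_u(\alpha_u)\|\le2n2^{-n}u$. The case $u>1-u_0$ is symmetric. Thus replacing $\mu$ by $\mu_0$ in \eqref{repr} costs at most $Cn2^{-n}$.

Second, we couple $\alpha$ with $B$, using H\'ajek's \cite{Ha} comparison with Bernoulli sampling. Put $p=n/N$ and $\tau^2=Np(1-p)=n^2h_n^2\ge n_*/2$. Select the units independently with probability $p$, and let $K'_k$ count the selected labels at most $k$. By Skorokhod's embedding, we may write $(K_k'-pk)/\tau=W(\sigma_k)$, where $W$ is a Brownian motion. The stopping times $\sigma_k$ have i.i.d.\ increments with mean $1/N$ and second moment at most $Cp(1-p)/\tau^4=C/(N\tau^2)$. Therefore
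\[
\E\big(W(\sigma_k)-W(k/N)\big)^2=\E|\sigma_k-k/N|\le C/\tau .
\]
With $B_u=W(u)-uW(1)$, this gives $\|(K_k'-uK_N')/\tau-B_u\|\le C\tau^{-1/2}$ for $u=k/N$.

Now add or delete $|K_N'-n|$ units at random, so as to obtain a simple random sample of size $n$. Given $K_N'$, the altered units form a simple random sample. So $(K_k-un)-(K_k'-uK_N')$ is conditionally, up to sign, a centered hypergeometric variable. Its second moment is at most $\E|K_N'-n|\le\tau$. We conclude that
\begin{equation}\label{coupling}
\|\alpha_u-B_u\|\le Cn_*^{-1/4}.
\end{equation}
Finally, $|\Lambda_u(z)-\Lambda_v(z')|\le|z-z'|+2|u-v|/h$. This and \eqref{coupling} bound the first norm in the lemma. The same inequality bounds the second norm by $C(N^{-1/2}+(Nh_n)^{-1})$.
\end{proof}

The second lemma says that $T_h(J)$ is nearly linear in $B$ at most scales $h$.

\begin{lem}\label{l:lin}
Assume \eqref{ass}{\rm(a)} and let $|J|\le\ind_I$. For $0<h\le1$, we can write $T_h(J)=U_h+R_h+V_h$, where
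\[
U_h\in\mathcal G,\qquad |R_h|\le\int(1+|B_v|^3)\,\nu_h(dv),\qquad \|V_h\|\le Ch^{1/4}.
\]
Here the $\nu_h$ are non-random measures, and their total masses $\rho_h$ satisfy $\sum_n\rho_{h_n}/n_*\le C(1+\Ent)$.
\end{lem}

\begin{proof}
If $u\notin I$, then $\Lambda_u(z)=0$ for $|z|\le d(u)/h$. Hence $|\Lambda_u(z)|\le(1+z^2)\min\{1,h/d(u)\}$. We put the integral over $u\notin I$ into $R_h$. By \eqref{count}, its contribution to $\sum_n\rho_{h_n}/n_*$ is at most $C\int f_0(1+\log(1/d))\le C(1+\Ent)$.

It remains to treat $\int\Lambda_u(B_u)g(u)\,du$ with $g=f\ind_I$. For a function $\eta$, write $\eta_t(u)=\eta(u/t)/t$. Fix a real even $C^\infty$ function $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\int_0^\infty\hat\psi(t)^2dt/t=1$, where $\hat\psi$ is the Fourier transform. Define an even Schwartz function $\varphi$ by $\hat\varphi(\xi)=1-\int_0^1\hat\psi(t\xi)^2dt/t$. With $\ell=h^{1/2}$, we have Calder\'on's formula
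\[
g=\varphi_\ell*g+\int_0^\ell\psi_t*\psi_t*g\,\frac{dt}t\qquad\text{in } L^2(\mathbb R).
\]
Thus the integral to be treated equals
\[
\int g(v)\int\varphi_\ell(u-v)\Lambda_u(B_u)\,du\,dv
+\int_0^\ell\!\!\int(\psi_t*g)(v)\int\psi_t(u-v)\Lambda_u(B_u)\,du\,dv\,\frac{dt}t .
\]
Replace $\Lambda_u(B_u)$ by $\Lambda_u(B_v)$ in both terms. The error has norm at most
\[
C\|g\|_1\Big(\ell^{1/2}+\int_0^\ell t^{-1/2}dt\Big)\le Ch^{1/4},
\]
and goes into $V_h$. The two inner integrals become
\[
\int_0^{B_v}(\varphi_\ell*J)(v+hy)\,dy\qquad\text{and}\qquad\int_0^{B_v}(\psi_t*J)(v+hy)\,dy .
\]
The first equals $(\varphi_\ell*J)(v)B_v+O(B_v^2h/\ell)$. Its two terms contribute to $U_h$ and $V_h$, respectively.

For the second, let $\theta$ be the compactly supported primitive of $\psi$; it is an odd function. For $\lambda\ge1$, put
\[
G_\lambda(v,t)=\sup_{|y|\le\lambda t}\big(|\theta_t*J|+|(\psi')_t*J|\big)(v+y).
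\]
This function is bounded by $C$ and non-decreasing in $\lambda$. Let $r=\max\{h/t,t/h\}$ and $\bar z=\max\{1,|z|\}$. Use $\psi_t*J=t(\theta_t*J)'$ if $t\le h$, and $(\psi_t*J)'=t^{-1}(\psi')_t*J$ if $t>h$. In both cases,
\[
\bigg|\int_0^z(\psi_t*J)(v+hy)\,dy-\ind\{t>h\}(\psi_t*J)(v)\,z\bigg|
\le\frac{2\bar z^2}r\,G_{r\bar z}(v,t)\le2\bar z^3\int_r^\infty G_\lambda(v,t)\frac{d\lambda}{\lambda^2}.
\]
Take $z=B_v$. The linear term goes into $U_h$ and the rest into $R_h$. By Fubini's theorem and \eqref{count}, the resulting contribution to $\sum_n\rho_{h_n}/n_*$ is at most
\[
C\int_1^\infty(1+\log\lambda)A_\lambda\frac{d\lambda}{\lambda^2},\qquad\text{where}\quad
A_\lambda=\int_0^1\!\!\int|\psi_t*g|(v)\,G_\lambda(v,t)\,dv\,\frac{dt}t .
\]
It therefore suffices to prove that $A_\lambda\le C\lambda^{1/2}(1+\Ent)$.

We claim that, for every interval $\Delta$ of length $b$,
\begin{equation}\label{carleson}
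\int_0^b\!\!\int_\Delta G_\lambda(v,t)^2\,dv\,\frac{dt}t\le C\lambda b .
\end{equation}
The range $t\ge b/\lambda$ contributes at most $Cb\log\lambda$. For $t<b/\lambda$, apply the elementary inequality
\[
\sup_{|y|\le\lambda t}w(v+y)^2\le\frac Ct\int_{v-\lambda t}^{v+\lambda t}\big(w^2+t^2(w')^2\big)
\]
to $w=\theta_t*J$ and $w=(\psi')_t*J$. Integration in $v$ gives
\[
\int_\Delta G_\lambda(v,t)^2\,dv\le C\lambda\sum_{\eta\in\{\theta,\psi,\psi',\psi''\}}\int\big|\eta_t*(J\ind_{5\Delta})\big|^2,
\]
where $5\Delta$ is the concentric interval of length $5b$. Each of the four functions $\eta$ has integral zero. By Plancherel's theorem, the integral of the last sum against $dt/t$ is at most $C\int_{5\Delta}J^2\le Cb$. This proves \eqref{carleson}.

We now use two classical inequalities. Let $w$ be a bounded function supported in $[0,1]$ with $\int w=0$. The first is Fefferman's inequality (\cite{FS}, \cite[Theorem 1]{CMS}; see \cite[Chapters III and IV]{St}). It states that if $G\ge0$ and $\int_0^{|\Delta|}\int_\Delta G^2\,dv\,dt/t\le K^2|\Delta|$ for all intervals $\Delta$, then
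\[
\int_0^\infty\!\!\int|\psi_t*w|\,G\,dv\,\frac{dt}t\le CK\big(\|w\|_1+\|Hw\|_1\big).
\]
The second is Zygmund's inequality $\|Hw\|_1\le C(1+\int|w|\log^+|w|)$, see \cite{St,Z}. Apply them to $G=G_\lambda$ and $w=g-\|g\|_1\ind_{[0,1]}$. The subtracted function contributes at most $C$ to $A_\lambda$, because $\|\psi_t*\ind_{[0,1]}\|_1\le Ct$. Hence $A_\lambda\le C\lambda^{1/2}(1+\Ent)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
First, we construct a function $g$ with $cf_0\le g\le Cf_0$ such that, for all measurable $0\le J_1\le\ind_I$ and all $0<a\le1/2$,
\begin{equation}\label{key}
a\left|\int J_1\,Hg\right|\le C\big(\Sigma(J_0+aJ_1)+a^2\Ent+1\big).
\end{equation}
Note that $J_0+aJ_1\in\JJ$. Below, $Y_n$ and $D_n$ refer to this weight function, and $\rho_h$ refers to $J_1$.

Put $Z_0=\int J_0(u)B_uf_0(u)\,du$. Since $J_0$ is Lipschitz, $\|T_h(J_0)-Z_0\|\le Ch$. For $h=h_n$, write $T_h(J_1)-\E T_h(J_1)=U+R$, where $U$ is the orthogonal projection on $\mathcal G$. Then $\|U\|+\|R\|\le C$, and Lemma \ref{l:lin} gives $\|R\|\le C(\rho_{h_n}+\varepsilon_n)$. By Lemma \ref{l:gauss},
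\[
\|Y_n-\E Y_n-(Z_0+aU+aR)\|\le C\varepsilon_n .
\]
The function $\zeta(x)=\int_0^xe^{-y^2/2}dy$ is odd and has total variation $\sqrt{2\pi}$. Therefore $|\E\zeta(Y_n-\E Y_n)|\le\sqrt{2\pi}D_n$. The symmetry $B\mapsto-B$ gives $\E\zeta(Z_0+aU)=0$ and $\E U\zeta'(Z_0)=0$. As $\zeta''$ is bounded, Taylor's formula yields
\[
\E\zeta(Z_0+aU+aR)=a\E R\zeta'(Z_0)+O(a^2\|R\|)=a\Cov\big(T_{h_n}(J_1),e^{-Z_0^2/2}\big)+O(a^2\|R\|).
\]
Let $J_2=\chi*J_1$ and $\Psi_2(u)=\int_{-\infty}^uJ_2$. The primitives of $J_1$ and $J_2$ differ by at most $1/N$. Together with Lemma \ref{l:gauss}, this gives $\|T_{h_n}(J_1)-T^\circ_{h_n}(J_2)\|\le C\varepsilon_n$. We have shown that
\begin{equation}\label{cov}
a\left|\Cov\big(T^\circ_{h_n}(J_2),e^{-Z_0^2/2}\big)\right|\le C\big(D_n+a^2\rho_{h_n}+\varepsilon_n\big).
\end{equation}

This covariance can be computed. Put $\kappa=\E e^{-Z_0^2/2}=(1+\Var Z_0)^{-1/2}\ge c$ and $b_u=\sqrt{u(1-u)}$. Under the probability measure with density $e^{-Z_0^2/2}/\kappa$, the variable $B_u$ is centered normal with standard deviation $\beta_u$, where
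\[
\beta_u^2=b_u^2-\kappa^2\Cov(B_u,Z_0)^2 .
\]
By \eqref{ass}(b), $\Cov(B_u,Z_0)\ge c$ on $[u_0,1-u_0]$. So $c\le b_u-\beta_u\le1$ there. Define $g$ as the convolution of $\chi$ with the measure $(b_u-\beta_u)\,d\mu_0(u)$. Then $cf_0\le g\le f_0$, and $g$ depends on neither $a$ nor $J_1$. With $Z$ standard normal, the covariance in \eqref{cov} equals $-\kappa\Gamma(h_n)$, where
\[
\Gamma(h)=\frac1h\int\E\big[\Psi_2(u+hb_uZ)-\Psi_2(u+h\beta_uZ)\big]\,d\mu_0(u),\qquad h>0 .
\]
We have $|\Psi_2|\le1$, $|\Psi_2'|\le1$ and, almost everywhere, $|\Psi_2''|\le N$. Hence $|\Gamma(h)|\le C\min\{Nh,1,1/h\}$ and $|\Gamma'(h)|\le C/h$. By \eqref{scales},
\begin{equation}\label{riemann}
\bigg|\int_0^\infty\Gamma(h)\frac{dh}h-\sum_n\omega_n\Gamma(h_n)\bigg|\le C+C\sum_n\omega_n^2\le C .
\end{equation}
On the other hand, integration by parts gives, for every real $y$,
\[
\int_0^\infty\frac{\Psi_2(u+hy)+\Psi_2(u-hy)-2\Psi_2(u)}{h^2}\,dh
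=|y|\int_0^\infty\frac{J_2(u+s)-J_2(u-s)}s\,ds=-\pi|y|\,HJ_2(u),
\]
and these integrals converge absolutely. Take $y=b_uZ$ and $y=\beta_uZ$, and use the symmetry of $Z$. The functions $HJ_2$ and $\chi*HJ_1$ are continuous and equal almost everywhere, so they coincide. We obtain
\[
\int_0^\infty\Gamma(h)\frac{dh}h=-\sqrt{\frac\pi2}\int(b_u-\beta_u)HJ_2(u)\,d\mu_0(u)=\sqrt{\frac\pi2}\int J_1\,Hg .
\]
Now multiply \eqref{cov} by $\omega_n$ and sum. By \eqref{riemann} and Lemma \ref{l:lin}, this proves \eqref{key}.

Second, we show that $A=\int_I|Hg|$ satisfies
\begin{equation}\label{riesz}
\Ent\le C(1+A).
\end{equation}
Observe that $|\int gHw|\le A$ whenever $|w|\le\ind_I$. Let $l$ be the affine function with $l(t_1)=1$ and $l(t_2)=-1$. On $[0,1]$,
\[
\pi H(l\ind_I)(u)=l(u)\log\frac{|u-t_1|}{|u-t_2|}+2=\log d(u)+O(1).
\]
It follows that
\begin{equation}\label{boundary}
\int g\log(1/d)\le\pi A+C .
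\end{equation}
Next, $g+iHg$ is the boundary value of a function $\Theta$ in the Hardy space $H^2$ of the upper half-plane, and $\operatorname{Re}\Theta\ge0$. Since $|\log(1+\Theta)|\le|\Theta|$, the function $\log(1+\Theta)$ is also in $H^2$. So the boundary function $\vartheta=\arg(1+\Theta)$ satisfies
\[
-H\vartheta=\log|1+\Theta|\ge\log(1+g)\qquad\text{almost everywhere.}
\]
We have $|\vartheta|\le\pi/2$, and $|\vartheta(y)|\le|Hg(y)|\le C/|y|$ for $|y|\ge2$. Consequently, $|H(\vartheta\ind_{\mathbb R\setminus I})|$ on $I$ and $|H(\vartheta\ind_I)|$ on $[0,1]\setminus I$ are both at most $C(1+\log(1/d))$. By \eqref{boundary},
\[
\int_Ig\log(1+g)\le\left|\int g\,H(\vartheta\ind_I)\right|+C\int g\,\big(1+\log(1/d)\big)\le C(1+A).
\]
Since $g\ge cf$ on $[t_0,1-t_0]$, this bound and \eqref{boundary} give \eqref{riesz}.

Third, we choose the weight function. One of the sets $I\cap\{Hg>0\}$ and $I\cap\{Hg<0\}$ has an indicator $J_1$ with $|\int J_1Hg|\ge A/2$. Then \eqref{key} and \eqref{riesz} give $\Sigma(J_0+aJ_1)\ge(ca-Ca^2)\Ent-C$. A sufficiently small constant $a$ proves the first assertion.

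For the second assertion, index the populations by $r$ and put $q_r=\ind_I\,Hg_r/\Ent_r$. By \eqref{riesz}, $\liminf\|q_r\|_1>0$. By Kolmogorov's inequality $|\{|Hg_r|>y\}|\le C\|g_r\|_1/y$, the functions $q_r$ tend to zero in measure. Suppose that $\int_Sq_r\to0$ for every measurable $S\subset I$. By the Vitali--Hahn--Saks theorem, the $q_r$ would then be uniformly integrable. This would give $\|q_r\|_1\to0$, a contradiction. Hence $\limsup|\int_Sq_r|>0$ for some $S$. Apply \eqref{key} with $J_1=\ind_S$, divide by $\Ent_r$, and fix a sufficiently small $a$. The function $J=J_0+a\ind_S$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
First, fix $n$ with $s_n>0$. Write $\rho=\rho_{h_n}$ and $\eta=(\rho+\varepsilon_n^{1/2})/\min\{1,s_n\}$. By Lemmas \ref{l:gauss} and \ref{l:lin},
\[
Y_n=\sigma Z+R_{h_n}+V,\qquad \|V\|\le C\varepsilon_n,
\]
where $\sigma\ge0$ and $Z\in\mathcal G$ is standard normal. Since $\|R_{h_n}\|\le C\rho$, we have $|\sigma-s_n|+|\E Y_n|\le C(\rho+\varepsilon_n)$. Decompose $B_v=\Cov(B_v,Z)Z+B_v'$. The process $B'$ is independent of $Z$, and
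\[
|R_{h_n}|\le\rho(1+4|Z|^3)+4\int|B_v'|^3\,\nu_{h_n}(dv).
\]
The event $\{|V|>\varepsilon_n^{1/2}\}$ has probability at most $C\varepsilon_n$. Outside it,
\[
\left|\frac{Y_n-\E Y_n}{s_n}-Z\right|\le C\eta(1+|Z|^3)+V',
\]
where $V'\ge0$ is independent of $Z$ and $\E V'\le C\eta$. Therefore
\[
D_n\le C\varepsilon_n+\sup_x\PP\{|Z-x|\le2V'\}+\sup_x\PP\{|Z-x|\le C\eta(1+|Z|^3)\}.
\]
The second term is at most $C\eta$, by independence. Splitting according to $i\le|Z|<i+1$ shows that the third is at most $C\eta\sum_{i\ge0}(1+(i+1)^3)e^{-i^2/2}$. Thus
\[
\min\{1,s_n\}D_n\le C(\rho_{h_n}+\varepsilon_n^{1/2}).
\]
Lemma \ref{l:lin} and \eqref{scales} now give the first assertion.

Second, let $J\in\JJ$. For $u$ in the support of $f_0$, Gaussian integration by parts gives
\[
\Cov(\Lambda_u(B_u),B_{1/2})=\Cov(B_u,B_{1/2})\E J(u+hB_u)\ge c\E J_0(u+hB_u)\ge c(J_0(u)-h).
\]
By \eqref{ass}(b), $\Cov(T_h(J),B_{1/2})\ge c-Ch$. Lemma \ref{l:gauss} then gives $s_n\ge c-C\varepsilon_n$. So $s_n$ is bounded below by a positive constant, except on a set of sample sizes of bounded total weight. The second assertion follows.
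\end{proof}

\begin{proof}[Proof of Theorem \ref{t:example}]
Put $\ell=(t_2-t_1)/(2m-1)$ and $a_i=t_1+2i\ell$ for $0\le i<m$. Let $J$ be the indicator of $\bigcup_i[a_i,a_i+\ell]$. Put $r=\lceil N^\delta/m\rceil$, so that $r/N\le2N^{\delta-1}/m=o(\ell)$. Define the population by $x_1=0$ and
\[
x_{k+1}-x_k=
\begin{cases}
1/(mr)&\text{if } a_i-r/N<k/N\le a_i\text{ for some } i,\\
0&\text{otherwise.}
\end{cases}
\]
For large $N$, the measure $\mu=\mu_0$ is a probability measure on $[t_0,t_2]$. Thus $x_N=1$, and \eqref{smooth} holds with $C_0=1$.

Take $h=h_n$. For an atom $u$ of $\mu$ in the $i$th group, put $\gamma_u=(a_i-u)/h_n$. The assumptions on $n$ imply that $\ell/h_n\to\infty$, and that $0\le\gamma_u\le r/(Nh_n)=O(1)$. For $|z|\le\ell/(2h_n)$, we have $\Lambda_u(z)=(z-\gamma_u)^+$. For all $z$, both functions are at most $|z|$ in absolute value. Hence Lemma \ref{l:gauss} gives
\[
\|Y_n-W_n\|\to0,\qquad\text{where}\quad W_n=\int(B_u-\gamma_u)^+\,d\mu(u).
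\]
The variable $W_n$ has an atom at zero of mass at least
\[
\pi_0=\PP\{B_u\le0\text{ for all } t_0\le u\le t_2\}>0 .
\]
Also $\liminf\E W_n>0$, since the $\gamma_u$ are bounded. From $\Var W_n\ge\pi_0(\E W_n)^2$ we get $\liminf s_n>0$. The standardized variable $Y_n$ therefore has mass at least $\pi_0-o(1)$ in an interval of length $o(1)$. This forces $\liminf D_n\ge\pi_0/2$.

Finally, let $m=1$. Up to a factor tending to $(t_2-t_1)^{-1}$, the usual trimmed mean is $L_n$ for the indicator of the interval with endpoints $[t_1n]/n$ and $[t_2n]/n$. Passing to this indicator changes $\Psi$ by at most $2/n$. So it changes \eqref{repr} by at most $4/(nh_n)\le Cn_*^{-1/2}$, and the same conclusion holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iid}]
Let $Q$ be the quantile function of $F$. It is strictly increasing, because $F$ is continuous. First, (ii) is equivalent to the following condition:
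\begin{equation}\label{llogl}
Q\text{ is locally absolutely continuous on }(0,1),\text{ and } Q'\log^+Q'\in L^1_{\rm loc}(0,1).
\end{equation}
Indeed, either condition makes $F$ strictly increasing on $\{0<F<1\}$. The inverse of such a function is locally absolutely continuous if and only if $F'>0$ almost everywhere there. In that case, the substitution $x=Q(u)$ gives $\int\log^+(1/F')\,dx=\int Q'\log^+Q'\,du$ over corresponding compact intervals. The function $\log^+F'\le F'$ is always integrable.

Second, we transfer Theorems \ref{t:lower} and \ref{t:upper}. Fix $I$ and put $\mu=dQ$. Let $N$ now be a large auxiliary integer, and define $f=\chi*\mu$, $\mu_0$, $f_0$ and $\Ent=\Ent_N$ as before. Since $\int J_0f\to\int J_0\,d\mu>0$, assumptions \eqref{ass} hold with $M$ independent of $N$. Let $n$ range over $1,\dots,N^2$, and set $n_*=n$ and $h_n=n^{-1/2}$. Then \eqref{scales} holds, and so does \eqref{count}.

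Write $X_i=Q(\xi_i)$ with $\xi_i$ independent and uniform on $(0,1)$, and let $\hat F$ be the empirical distribution function of $\xi_1,\dots,\xi_n$. Representation \eqref{repr} and the tail estimate after it remain valid. Inequality \eqref{coupling} follows from the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT}, which gives $\|\sup_u|\alpha_u-B_u|\|\le Cn^{-1/2}\log(n+1)$. Hence Lemma \ref{l:gauss} holds. The proofs of Lemma \ref{l:lin} and of Theorems \ref{t:lower} and \ref{t:upper} use the sampling scheme only through Lemma \ref{l:gauss} and \eqref{scales}, and they do not use that $\mu$ is discrete. Both theorems therefore hold with $\Sigma(J)=\sum_{n\le N^2}D_n(J)/n$.

Suppose that \eqref{llogl} holds. By Jensen's inequality, $\int_{t_0}^{1-t_0}f\log^+f$ is bounded in $N$. Since $f\log(1/d)\le2f\log^+f+d^{-1/2}\log(1/d)$, the entropy $\Ent_N$ is bounded too. Theorem \ref{t:upper} gives (i).

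Suppose that \eqref{llogl} fails. Choose $I$ so that it fails on the interior of $I$. Then $\Ent_N\to\infty$. Otherwise, along a subsequence, the functions $f\ind_I$ would have bounded entropy and would converge weakly in $L^1$. Their limit would be a density of $\mu$ on the interior of $I$, and by convexity it would belong to $L\log L$. Now the second part of Theorem \ref{t:lower} gives $J\in\JJ$ for which the partial sums in (i) are unbounded.
\end{proof}

\end{document}
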